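# Least Squares Model Averaging as Local Smoothing: Polynomial Regression in One Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies averages of nested polynomial regressions in one regressor, with weights in the unit simplex that may vary with the evaluation point. At an endpoint, for every design, each local polynomial estimator with an exponential kernel is exactly such an average. At a general point we select the weights by a quadratic program. If the design density is bounded above and away from zero on an interval, and the regression function is Hölder of order $s>1/2$, the average attains Stone's optimal pointwise rate on the whole interval, endpoints included. The density need not be continuous. With sub-Gaussian errors, and given only upper bounds on $s$ and on the error scale, a data-driven version attains Stone's optimal uniform rate. In an example, the best nonrandom polynomial degree misses the optimal pointwise rate by a power of the sample size.

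## 1 Introduction

This paper shows that averaging can turn global polynomial regressions in one regressor into a rate-optimal local smoother. We use the estimator of Hansen (2007), an average of nested least squares fits with nonnegative weights that sum to one. We change the loss from the total in-sample squared error to the error at a point, or the largest error over the support. Under pointwise loss, averaging improves on the best single model in the order of the risk.

Hansen (2007) proved that Mallows weights are asymptotically optimal within a discrete weight set. Continuous weights were treated by Wan, Zhang and Zou (2010) and Peng, Li and Yang (2023). A separate question is how much an optimal average gains over an optimal single model. Peng and Yang (2022) showed that it can remove a fixed fraction of the in-sample risk. Cui and Yang (2026) showed that for nested models it never removes more than half. Weights tailored to a particular target were studied by Hjort and Claeskens (2003).

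There is also a large literature on uniform rates for series regression. Stone (1980, 1982) found the optimal pointwise and uniform rates. Splines and wavelets attain the uniform rate (Belloni, Chernozhukov, Chetverikov and Kato (2015), Chen and Christensen (2015)). For power series with $k$ terms, the bounds in these papers and in Newey (1997) do not. Their stochastic term is at least of order $k/\sqrt n$, and their bias term inflates the approximation error by a growing factor. Gelman and Imbens (2019) advise against global polynomials in regression discontinuity designs, in part because of their erratic implicit weights at an endpoint.

We make three contributions.

1. At an endpoint, for every design, local polynomial regression with an exponential kernel is exactly a model average of global polynomial regressions (Theorem 1).
2. For designs that are roughly uniform on an interval, we construct weights at every point for which the average has the bias and variance of a local smoother (Theorem 2). For Hölder smoothness $s>1/2$ this gives the optimal pointwise rate on the whole interval. With sub-Gaussian errors of bounded scale it also gives the optimal uniform rate, adaptively over a bounded range of $s$ (Theorem 3).
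3. For an equally spaced design and an explicit regression function, every nonrandom degree misses the optimal rate at an endpoint by a power of $n$ (Theorem 4).

The methods have precedents in approximation theory, where averaging partial sums goes back to Fejér and de la Vallée Poussin. Freud (1952) treated equal weights for general orthogonal polynomials, and we use his argument away from the endpoints; see Nevai (1986). Petrushev and Xu (2005) obtained localization up to the endpoints for Jacobi polynomials, using their special structure. Maran and Szepesvári (2026) reduce the uniform error of least squares by adding damped terms, with Legendre regression as an example. Theorem 1 is a statistical relative of classical positivity results for connection coefficients (Askey (1975, Lecture 7)). The birth-and-death operator in the proof of Lemma 2 comes from Karlin and McGregor (1957).

The main new tool is Lemma 2. It gives localization of arbitrarily high order near an endpoint, with nonnegative weights, and needs no formulas or asymptotics for the orthogonal polynomials. It therefore applies directly to the observed design.

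The results have limitations. The regressor is scalar. The weights depend on the evaluation point, and we make no claim about Mallows weights. Theorem 3 does not cover $s\le 1/2$. Theorem 4 concerns the infeasible best model, which is the usual benchmark for averaging, and does not cover degrees chosen from the responses.

Section 2 defines the estimator. Section 3 gives the endpoint identity. Section 4 introduces the weight criterion, and Section 5 derives convergence rates. Section 6 compares averaging with the best single model. Proofs are in the Appendix.

## 2 Model Average Estimator

The model is
$$y_i=\mu(x_i)+e_i,\qquad x_i\in[0,1],\qquad i=1,\dots,n. \tag{1}$$
We condition on the design throughout. The errors are independent with mean zero and $Ee_i^2\le\sigma^2$. They may be heteroskedastic.

Let $\nu$ be the empirical distribution of the $x_i$, and let $D$ be the number of distinct values. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$, with $z$ as the variable of integration. Let $p_0,\dots,p_{D-1}$ be the orthonormal polynomials with positive leading coefficients. Their zeros lie in $(0,1)$.

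Model $m$ regresses $y_i$ on $1,x_i,\dots,x_i^m$. Its fitted value at $x$ is
$$\hat\mu_m(x)=\frac1n\sum_{i=1}^nK_m(x,x_i)y_i,\qquad K_m(x,z)=\sum_{j=0}^m p_j(x)p_j(z).$$
For $W=(w_0,\dots,w_{D-1})'$ in the unit simplex, put $K_W=\sum_m w_mK_m$. The model average estimator is
$$\hat\mu(x,W)=\sum_m w_m\hat\mu_m(x)=\sum_{i=1}^n\ell_i(x,W)y_i,\qquad \ell_i(x,W)=\frac1nK_W(x,x_i). \tag{2}$$
When $x$ is fixed we abbreviate $K_m(x,z)$ to $K_m$. We use the following standard facts.

**Lemma 1**

1. $K_m(x,x)=\|K_m\|^2=\max\{p(x)^2/\|p\|^2:\ p\ne0,\ \deg p\le m\}$.
2. *For $m\le D-2$ there is $a_{m+1}\in(0,1]$ such that*
$$(z-x)K_m=a_{m+1}\{p_m(x)p_{m+1}(z)-p_{m+1}(x)p_m(z)\}. \tag{3}$$
3. *For $l,m\le D-2$, $\langle(z-x)K_l,K_m\rangle$ is zero if $l\ne m$, and is $-a_{m+1}p_m(x)p_{m+1}(x)$ if $l=m$.*

## 3 Estimation at an Endpoint

Let $x\le0$, so that the target is at or beyond the edge of the data. The local polynomial estimator $\hat\mu^{LP}_{q,h}(x)$ is the value at $x$ of the polynomial $p$ of degree at most $q$ that minimizes
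$$\sum_{i=1}^n e^{-|x_i-x|/h}\,(y_i-p(x_i))^2 .$$

**Theorem 1** *For every design in $[0,1]$, every $x\le0$, every order $q\le D-1$ and every $h>0$, there is a $W$ in the unit simplex, not depending on the responses, such that*
$$\hat\mu^{LP}_{q,h}(x)=\sum_{m=q}^{D-1}w_m\hat\mu_m(x)\qquad\text{for all }y_1,\dots,y_n. \tag{4}$$

For example, take the design $0,\tfrac12,1$ and $x=0$. The constant, linear and quadratic fits weight the responses by $(\tfrac13,\tfrac13,\tfrac13)$, $(\tfrac56,\tfrac13,-\tfrac16)$ and $(1,0,0)$. The model weights $(\tfrac47,\tfrac27,\tfrac17)$ produce $(4y_1+2y_2+y_3)/7$, an exponentially weighted mean.

It follows that at an endpoint the best model average is at least as accurate as every estimator $\hat\mu^{LP}_{q,h}$ with nonrandom $q$ and $h$. This holds for every regression function and sample size. Since (4) is algebraic, it also holds when $q$ and $h$ are chosen from the data, and the model weights are then data dependent.

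Two familiar procedures are covered. In a regression discontinuity design, the local linear estimate with an exponential kernel on each side of the cutoff is an average of the global polynomial estimates on that side. In forecasting, the discounted least squares forecast of a polynomial trend, which includes simple exponential smoothing, is an average of undiscounted trend forecasts.

## 4 Localization Criterion

We now consider every $x\in[0,1]$, under the following condition on the design.

**Assumption 1** *For some $\eta\in(0,1)$ and $0<c_0\le C_0$, every interval $I\subset[0,1]$ of length $|I|\ge\eta$ satisfies $c_0|I|\le\nu(I)\le C_0|I|$.*

Suppose the $x_i$ are a random sample from a density on $[0,1]$ that is bounded above and away from zero. Then, with probability tending to one, Assumption 1 holds with fixed $c_0,C_0$ and with $\eta$ of order $(\log n)/n$. This follows from the binomial Chernoff bound on a partition into cells of that order.

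Define
$$\Delta_k(x)=\frac{\sqrt{x(1-x)}}{k}+\frac1{k^2},\qquad v_k(x)^2=\frac{K_{2k}(x,x)}{n}.$$
The length $\Delta_k(x)$ plays the role of a bandwidth. Fix an integer $r\ge1$. Our criterion is
$$Q_k(x,W)=\sum_{i=1}^n\ell_i(x,W)^2\Big(1+\frac{|x_i-x|}{\Delta_k(x)}\Big)^2\Big(1+\frac{\Delta_k(x_i)}{\Delta_k(x)}\Big)^{4r}. \tag{5}$$
It penalizes weight on distant observations, in the manner of Backus and Gilbert (1968). It also penalizes weight where polynomial approximation is coarser than at $x$.

Let $W_k(x)$ minimize (5) over the weight vectors supported on the degrees $k,\dots,2k-1$, and put $\tilde\mu_k(x)=\hat\mu(x,W_k(x))$. Like the Mallows problem, this is a quadratic program on the simplex.

To bound its value, call a degree $m$ *regular at $x$* if $p_m(x)p_{m+1}(x)<0$. The next lemma holds for an arbitrary design in $[0,1]$.

**Lemma 2** *Let $x\in[0,1]$ and $2k+r\le D-1$. Suppose $\{k,\dots,2k-1\}$ contains $R\ge1$ disjoint blocks, each consisting of $L$ consecutive degrees that are regular at $x$. Then some weight vector $W$ supported on these blocks satisfies*
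$$\big\|(z-x)\{1+L^2(z-x)\}^rK_W\big\|\le C_r\frac{K_{2k}(x,x)^{1/2}}{RL^2}, \tag{6}$$
*where $C_r$ depends only on $r$.*

Under Assumption 1, most degrees are regular when $x$ is near zero.

**Lemma 3** *Under Assumption 1 there are constants $c>0$, $C$ and $C_1\ge1$, depending only on $r,c_0,C_0$, such that $\eta k^2\le c$ implies the following.*

1. *$2k+r\le D-1$, and $K_{2k}(z,z)\le C/\Delta_k(z)$ for all $z\in[0,1]$.*
2. *If $0<x\le1/4$, at most $C_1k(x+k^{-2})^{1/2}$ degrees $m<2k$ fail to be regular at $x$.*

Let $\Sigma(s,B)$ be the Hölder class of functions on $[0,1]$ whose derivative of order $j=\lceil s\rceil-1$ satisfies $|\mu^{(j)}(z)-\mu^{(j)}(z')|\le B|z-z'|^{s-j}$.

**Theorem 2** *Under Assumption 1 there are constants $c,C>0$, depending only on $r,c_0,C_0$, such that for all $k\ge 1$ with $\eta k^2\le c$ and all $x\in[0,1]$,*
$$Q_k(x,W_k(x))\le Cv_k(x)^2,\qquad \frac{c}{n\Delta_k(x)}\le v_k(x)^2\le\frac{C}{n\Delta_k(x)}, \tag{7}$$
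$$\sum_{i=1}^n|\ell_i(x,W_k(x))|\Big(1+\frac{\Delta_k(x_i)}{\Delta_k(x)}\Big)^{2r}\le C. \tag{8}$$
*If also $k\ge2r$ and $\mu\in\Sigma(s,B)$ with $0<s\le2r$, then*
$$|E\tilde\mu_k(x)-\mu(x)|\le C'B\Delta_k(x)^s,\qquad \operatorname{var}(\tilde\mu_k(x))\le\frac{C'\sigma^2}{n\Delta_k(x)}, \tag{9}$$
*where $C'$ depends only on $r,s,c_0,C_0$.*

The bounds (9) are those of a local polynomial estimator with bandwidth $\Delta_k(x)$. They hold in finite samples. By (8), the absolute weights on the responses have a bounded sum at every point, endpoints included.

## 5 Convergence Rates

For a target bandwidth $h$, let $k(x,h)$ be the smallest $k$ with $\Delta_k(x)\le h$. It is of order $h^{-1}$ in the interior and $h^{-1/2}$ at an endpoint.

When $s$ is unknown we choose $k$ by Lepski's method (Lepski, Mammen and Spokoiny (1997)). Let $\mathcal K=\{2r,\dots,\lfloor\sqrt n/\log n\rfloor\}$. Let $\hat k(x)$ be the smallest $k\in\mathcal K$ such that
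$$|\tilde\mu_k(x)-\tilde\mu_l(x)|\le8\sigma\sqrt{\log n}\;v_l(x)\qquad\text{for all }l\in\mathcal K\text{ with }l>k. \tag{10}$$
At each $x$, the estimator $\tilde\mu_{\hat k(x)}(x)$ is a model average of the form (2).

**Theorem 3** *Let Assumption 1 hold with fixed $c_0,C_0$ and $\eta=O((\log n)/n)$. Fix $1/2<s\le2r$, $B>0$ and $\sigma>0$. There is a constant $C$ such that the following hold for all large $n$ and all $\mu\in\Sigma(s,B)$.*

1. *With $h=n^{-1/(2s+1)}$,*
$$\sup_{x\in[0,1]}E\big(\tilde\mu_{k(x,h)}(x)-\mu(x)\big)^2\le Cn^{-2s/(2s+1)}. \tag{11}$$
2. *If $E\exp(\lambda e_i)\le\exp(\lambda^2\sigma^2/2)$ for all $\lambda$ and $i$, then with probability at least $1-20/n$,*
$$\sup_{x\in[0,1]}\big|\tilde\mu_{\hat k(x)}(x)-\mu(x)\big|\le C\Big(\frac{\log n}{n}\Big)^{s/(2s+1)}. \tag{12}$$

These are the optimal rates of Stone (1980, 1982). The estimator in (12) uses $r$ and the bound $\sigma$. It does not use $s$, $B$ or the design density.

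## 6 Comparison with the Best Single Model

Letting the degree vary with $x$ is not enough to obtain (11). Consider
$$x_i=i/n,\qquad Ee_i^2=\sigma^2>0,\qquad \mu(z)=z\,\{\max(2z-1,0)\}^s, \tag{13}$$
where $s\ge1$ is an integer. This function belongs to $\Sigma(s,B)$ for some $B$.

**Theorem 4** *Under (13) there are constants $c,C>0$ such that, for all large $n$,*
$$\min_{0\le m\le n-1}E(\hat\mu_m(0)-\mu(0))^2\ge c\,n^{-(2s+1)/(2s+3)},\qquad \min_WE(\hat\mu(0,W)-\mu(0))^2\le C\,\frac{\log n}{n}.$$

Since $(2s+1)/(2s+3)<2s/(2s+1)$, no degree attains the rate (11), even if it is chosen for this point with knowledge of $\mu$.

For $s=1$ the regression function has a single kink, far from the point of interest. The best model then has risk of order at least $n^{-3/5}$. The best average improves on it by a factor of order at least $n^{2/5}/\log n$. For in-sample risk the corresponding factor is at most two.

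## 7 Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. We use the following classical results (Szegő (1975), DeVore and Lorentz (1993, Chapter 8)). Here $\|\cdot\|_2$ is the Lebesgue $L^2$ norm on $[0,1]$ and $\mathcal L_j$ is the Legendre polynomial.

- **Markov's inequality in $L^2$.** $\|p'\|_2\le Cm^2\|p\|_2$ if $\deg p\le m$.
- **Legendre bounds.** For $|u|<1$, $|\mathcal L_j(u)|\le1$ and $(2j+1)\mathcal L_j(u)^2\le C(1-u^2)^{-1/2}$.
- **Timan's theorem.** If $\mu\in\Sigma(s,B)$ and $k\ge s$, some polynomial $p$ of degree at most $k$ satisfies $|\mu(z)-p(z)|\le C_sB\Delta_k(z)^s$ on $[0,1]$.

**Proof of Lemma 1.** If $\deg p\le m$ then $\langle K_m,p\rangle=p(x)$. Part 1 follows by the Cauchy–Schwarz inequality. Part 2 is the Christoffel–Darboux formula, with $a_{m+1}=\langle zp_m,p_{m+1}\rangle\le1$. For part 3, if $l<m$ then $(z-x)K_l$ has degree at most $m$ and vanishes at $x$. For $l=m$, take the inner product of (3) with $K_m$. ∎

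**Proof of Theorem 1.** For a function $g>0$ on $[0,1]$, a superscript $g$ marks objects computed from the measure $g\,d\nu$. The weighted least squares fit is
$$\hat\mu^g_m(x)=n^{-1}\sum_i g(x_i)K^g_m(x,x_i)y_i .$$
Let $\mathcal C(g)$ be the convex hull of $\hat\mu^g_q(x),\dots,\hat\mu^g_{D-1}(x)$, viewed as linear functions of the responses. Fix $b>1$ and put $\bar g=(b-z)g$. We show that $\mathcal C(\bar g)\subset\mathcal C(g)$.

Since $x\le0$, we have $(-1)^jp^g_j(x)>0$, while $p_j^g(b)>0$. Formula (3) holds for $g\,d\nu$, so $K^g_m(x,b)$ has sign $(-1)^m$. The same is true for $m=D-1$. In that case (3) holds with $a_Dp_D$ replaced by a positive multiple of the monic polynomial whose zeros are the $D$ design points.

Let $m\le D-2$. The polynomial $(b-z)K^{\bar g}_m(x,z)$ has degree at most $m+1$. Under $g\,d\nu$ it reproduces the value at $x$ of each polynomial of degree at most $m$. It therefore differs from $K^g_m(x,z)$ by a multiple of $p^g_{m+1}(z)$. As $p^g_{m+1}(x)\ne0$, there is a number $\theta$ with
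$$(b-z)K^{\bar g}_m(x,z)=(1-\theta)K^g_m(x,z)+\theta K^g_{m+1}(x,z).$$
At $z=b$ the left side vanishes and the two kernels on the right have opposite signs. Hence $0<\theta<1$, and
$$\hat\mu^{\bar g}_m(x)=(1-\theta)\hat\mu^g_m(x)+\theta\hat\mu^g_{m+1}(x).$$
For $m=D-1$ the fit interpolates the mean responses at the design points, so it does not depend on $g$. This proves the inclusion.

Apply it $N$ times with $b=Nh>1$. The fit of degree $q$ with weights $(1-z/(Nh))^N$ then lies in the compact set $\mathcal C(1)$. As $N\to\infty$ these weights converge to $e^{-z/h}$, which is proportional to $e^{-|z-x|/h}$ on $[0,1]$. The fit converges to $\hat\mu^{LP}_{q,h}(x)$, and (4) follows. ∎

**Proof of Lemma 2.** Constants depend only on $r$. The argument resembles van der Corput's: a lower bound on a high-order difference forces the underlying sequence to be large.

*Step 1: duality.* Let $\phi_m=(z-x)\{1+L^2(z-x)\}^rK_m$. Let $\delta$ be the distance from zero to the convex hull of the $\phi_m$, for $m$ in the blocks. We must bound $\delta$, so assume $\delta>0$. Normalizing the nearest point of the hull gives a function $G$ with $\|G\|=1$ and $\langle\phi_m,G\rangle\ge\delta$ for all such $m$.

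Write $P_j=p_j(x)$, $G_j=\langle G,p_j\rangle$, and
$$u^{(i)}_m=\big\langle(z-x)\{1+L^2(z-x)\}^iK_m,\;G\big\rangle,\qquad \pi_m=\frac{-1}{a_{m+1}P_mP_{m+1}} .$$
On the blocks, $u^{(r)}_m\ge\delta$ and $\pi_m>0$. For regular $m$, (3) reads
$$(z-x)K_m=\frac1{\pi_m}\Big(\frac{p_m}{P_m}-\frac{p_{m+1}}{P_{m+1}}\Big),\qquad\text{where}\qquad\frac{p_j}{P_j}=\frac{K_j-K_{j-1}}{P_j^2}.$$
Therefore
$$u^{(0)}_m=\frac1{\pi_m}\Big(\frac{G_m}{P_m}-\frac{G_{m+1}}{P_{m+1}}\Big), \tag{14}$$
$$u^{(i+1)}_m=u^{(i)}_m+\frac{L^2}{\pi_m}\big(d^{(i)}_m-d^{(i)}_{m+1}\big),\qquad d^{(i)}_j=\frac{u^{(i)}_j-u^{(i)}_{j-1}}{P_j^2}. \tag{15}$$

*Step 2: choice of a subinterval.* For an interval $J$ of integers, let $|J|$ be its cardinality and put $S(J)=\sum_{m\in J}(P_m^2+P_{m+1}^2)$. Fix a block $A$. Among its nonempty subintervals, let $I$ minimize $S(I)/|I|^{4r+4}$. Write $l=|I|$ and $S=S(I)$. Let $A^+$ be $A$ extended by $r+1$ indices on each side, omitting negative indices. We will show that
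$$\sum_{j\in A^+}G_j^2\ge c\,\delta^2\,\frac{l^{4r+4}}{L^{4r}S}. \tag{16}$$

Suppose first that $l<12\cdot5^r$, and take $m\in I$. By (3), $\|\phi_m\|\le(2L^2)^rS^{1/2}$. By the three-term recurrence, $\phi_m$ lies in the span of the $p_j$ with $j\in A^+$. Hence $\delta^2\le(2L^2)^{2r}S\sum_{A^+}G_j^2$, which gives (16).

From now on let $l\ge12\cdot5^r$. Call an interval $J\subset I$ *long* if $|J|\ge5^{-r}l$. Split a long interval into consecutive parts $J_1,J_2,J_3$, each of size at least $|J|/4\ge3$. Then
$$\sum_{m\in J_2}\pi_m\ge\frac{cl^2}{S},\qquad \sum_{m\in J_a,\ m>\min J_a}P_m^2\ge cS\quad(a=1,3). \tag{17}$$
The first bound follows from $1/\pi_m\le P_m^2+P_{m+1}^2$ and the Cauchy–Schwarz inequality. For the second, let $J_a^\circ$ be $J_a$ without its two end indices, so that $|J_a^\circ|\ge|J|/12$. The sum is at least $S(J_a^\circ)/2$, and the choice of $I$ gives $S(J_a^\circ)\ge(|J_a^\circ|/l)^{4r+4}S$.

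*Step 3: lowering the order.* Let $0\le i<r$. Suppose $u^{(i+1)}\ge\gamma>0$ on an interval $J\subset I$ with $|J|\ge5^{1-r}l$. Put $\gamma'=c_*\gamma l^2/L^2$, where $c_*\le1/2$ is a small constant, so that $\gamma'\le\gamma/2$. We claim that on some subinterval of size at least $|J|/5$, either $u^{(i)}\ge\gamma'$ throughout or $u^{(i)}\le-\gamma'$ throughout.

Drop the superscript $(i)$. By (15), each $m\in J$ with $u_m\le\gamma/2$ satisfies
$$d_m-d_{m+1}\ge\frac{\gamma\pi_m}{2L^2}>0. \tag{18}$$
Such an $m$ is not a local minimum of $u$, since that would require $d_m\le0\le d_{m+1}$. Thus $\{m\in J:u_m>\tau\}$ is an interval for every $\tau\le\gamma/2$. Taking $\tau=\pm\gamma'$ divides $J$ into at most five intervals, on each of which $u>\gamma'$, or $u\le-\gamma'$, or $|u|\le\gamma'$. The largest has size at least $|J|/5$ and is long. It remains to show that it is not of the third kind.

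If it were, (18) would hold throughout it. Split it into $J_1,J_2,J_3$. The sequence $d$ decreases, and by (17) it falls across $J_2$ by at least $2T$, where $T=c\gamma l^2/(L^2S)$. So either $d\ge T$ on $J_1$ or $d\le-T$ on $J_3$. Since $u_m-u_{m-1}=P_m^2d_m$, (17) shows that $u$ varies by at least $c\gamma l^2/L^2$ on that part. The constant here does not depend on $c_*$. For small $c_*$ the variation exceeds $2\gamma'$, a contradiction.

*Step 4: conclusion.* Start from $u^{(r)}\ge\delta$ on $I$ and apply Step 3 $r$ times, changing the sign of $G$ when needed. We obtain a long interval on which $u^{(0)}\ge\delta_0=c\delta(l/L)^{2r}$. Split it into $J_1,J_2,J_3$.

By (14) and (17), $G_m/P_m$ decreases on this interval and falls by at least $c\delta_0l^2/S$ across $J_2$. Hence $|G_m/P_m|\ge c\delta_0l^2/S$ throughout $J_1$ or throughout $J_3$. Using (17) again gives $\sum_{A^+}G_j^2\ge c\delta_0^2l^4/S$, which is (16).

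By the choice of $I$, the right side of (16) is at least $c\delta^2L^4/S(A)$. Each index lies in at most $2r+3$ of the sets $A^+$, and $\sum_AS(A)\le2K_{2k}(x,x)$. Summing over the blocks,
$$2r+3\ge c\delta^2L^4\sum_A\frac1{S(A)}\ge\frac{c\delta^2L^4R^2}{2K_{2k}(x,x)}.$$
This proves (6). ∎

**Proof of Lemma 3.** Partition $[0,1]$ into equal cells of length between $\eta$ and $2\eta$. Each cell contains a design point, so $D\ge1/(2\eta)>2k+r$ when $\eta k^2$ is small enough.

Let $\deg p\le2k$. For $z,z'$ in a cell $I$ we have $p(z)^2\le2p(z')^2+2|I|\int_I(p')^2$. Integrate $z$ over $I$, average $z'$ over $I$ under $\nu$, and sum over the cells. This gives
$$\|p\|_2^2\le\frac2{c_0}\|p\|^2+8\eta^2\|p'\|_2^2 .$$
By Markov's inequality, $\|p\|_2^2\le(4/c_0)\|p\|^2$ when $\eta k^2$ is small. Part 1 of Lemma 1 and the Legendre bounds then give
$$K_{2k}(z,z)\le\frac4{c_0}\sum_{j\le2k}(2j+1)\mathcal L_j(2z-1)^2\le C\min\Big(k^2,\frac{k}{\sqrt{z(1-z)}}\Big)\le\frac C{\Delta_k(z)}.$$

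For part 2, let $Z$ be the number of degrees $m<2k$ that are not regular at $x$. Their kernels $K_m$ need not be linearly independent if some $p_j(x)$ vanishes, so first suppose that none does. They then span a space $V$ of dimension $Z$. By part 3 of Lemma 1, every $p\in V$ satisfies $\int zp^2d\nu\le x\|p\|^2$, and hence $\int_{[0,2x]}p^2d\nu\ge\|p\|^2/2$. Summing over an orthonormal basis of $V$,
$$Z\le2\int_{[0,2x]}K_{2k}(z,z)\,d\nu(z).$$
The interval $[jk^{-2},(j+1)k^{-2}]$ has mass at most $C_0k^{-2}$. On its intersection with $[0,1/2]$, part 1 bounds the integrand by $Ck^2(j+1)^{-1/2}$. Summing over $j\le2xk^2$ gives $Z\le Ck(x+k^{-2})^{1/2}$.

If $p_j(x)=0$, the recurrence shows that $p_{j-1}(x)$ and $p_{j+1}(x)$ have opposite signs. At points slightly below $x$, one of the degrees $j-1$ and $j$ therefore remains irregular. The count at $x$ is thus at most one plus twice the count at such a point, and the bound holds with a larger constant. ∎

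**Proof of Theorem 2.** We first show that $\min_WQ_k(x,W)\le Cv_k(x)^2$. By reflection we may assume $x\le1/2$. Both sides are continuous in $x$, so we may also assume $x>0$.

Put $h=\Delta_k(x)$, $t=x+k^{-2}$ and $K=K_{2k}(x,x)$. Direct calculation gives
$$\frac t{2k^2}\le h^2\le\frac{2t}{k^2}\le2t^2,\qquad \frac{\Delta_k(z)^2}{h^2}\le4\Big(1+\frac{|z-x|}t\Big).$$
Consider $|z-x|\le h$ and $|z-x|>h$ separately in (5), and use $\|K_W\|\le K^{1/2}$. For every $W$ supported on $k,\dots,2k-1$ this yields
$$\{nQ_k(x,W)\}^{1/2}\le CK^{1/2}+\frac Ch\Big\|(z-x)\Big(1+\frac{|z-x|}t\Big)^rK_W\Big\|. \tag{19}$$
It suffices to find $W$ for which the last term is at most $CK^{1/2}$. Let $t_0=1/(16C_1^2)$.

If $t\ge t_0$, use Freud's equal weights $w_m=1/k$. By (3) and orthonormality, $\|(z-x)K_W\|\le2K^{1/2}/k$. The factor $(1+|z-x|/t)^r$ is bounded and $hk\ge(t_0/2)^{1/2}$, so the required bound holds.

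If $t<t_0$, let $L=\lfloor1/(4C_1\sqrt t)\rfloor$. Then $1\le L\le k/4$, and $\{k,\dots,2k-1\}$ contains at least $3k/(4L)$ disjoint blocks of length $L$. By Lemma 3, at most $C_1k\sqrt t\le k/(4L)$ of them contain an irregular degree. So Lemma 2 applies with $R\ge k/(2L)$. Since $L^2x\le1/16$ and $L^2\ge c/t$, we have
$$1+|z-x|/t\le C\{1+L^2(z-x)\}\qquad\text{on }[0,1].$$
The last term of (19) is thus at most $CK^{1/2}/(hkL)$. Finally $hkL\ge c\sqrt t\,L\ge c$. This proves the first bound in (7).

Assumption 1 and $h\ge k^{-2}\ge\eta$ give $\sum_i(1+|x_i-x|/h)^{-2}\le Cnh$. By the Cauchy–Schwarz inequality, the left side of (8) is at most $C\{nhv_k(x)^2\}^{1/2}$. Lemma 3 gives $v_k(x)^2\le C/(nh)$, which proves (8). The left side of (8) is at least $\sum_i\ell_i=1$, which proves the lower bound in (7).

The variance bound in (9) follows from $\sum_i\ell_i^2\le Q_k$. For the bias, take $p$ from Timan's theorem. Every model in the average reproduces $p$, so
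$$E\tilde\mu_k(x)-\mu(x)=\sum_i\ell_i\,(\mu-p)(x_i)-(\mu-p)(x).$$
Since $s\le2r$, (8) bounds this in absolute value by $C'B\Delta_k(x)^s$. ∎

**Proof of Theorem 3.** For small $h$, the integer $k=k(x,h)$ satisfies $h^{-1/2}\le k\le2/h$ and $h/4\le\Delta_k(x)\le h$. In part 1, $s>1/2$ implies that $\eta k^2\to0$ uniformly in $x$. Then (11) follows from (9).

For part 2, consider the event that
$$|\hat\mu_m(x)-E\hat\mu_m(x)|\le3\sigma\sqrt{\log n}\,\{K_m(x,x)/n\}^{1/2}\quad\text{for all }x\in[0,1],\ m\le\sqrt n. \tag{20}$$
The deviation divided by $\{K_m(x,x)/n\}^{1/2}$ equals $\gamma_m(x)'\zeta$. Here $\zeta_j=n^{-1/2}\sum_ip_j(x_i)e_i$, and $\gamma_m(x)$ is the unit vector proportional to $(p_0(x),\dots,p_m(x))'$. For fixed $x$ this variable is sub-Gaussian with scale $\sigma$.

The curve $\gamma_m$ meets any hyperplane through the origin at most $m$ times. By Crofton's formula its length is at most $\pi m$ (Edelman and Kostlan (1995)). For large $n$, the curves with $m\le\sqrt n$ therefore have $1/n$-nets with at most $8n^2$ points in total. With probability at least $1-16/n$, the variables at these points are all bounded in absolute value by $\sigma\sqrt{6\log n}$. The discretization error is at most $(\sum_ie_i^2)^{1/2}/n$, which is at most $\sigma/2$ with probability at least $1-4/n$. So (20) has probability at least $1-20/n$.

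Put $\lambda_n=\sigma\sqrt{\log n}$, $H=((\log n)/n)^{1/(2s+1)}$ and $k^*=k(x,\varepsilon H)$. For large $n$, Theorem 2 applies to all of $\mathcal K$, and $k^*\in\mathcal K$ for every $x$. By (7), a small fixed $\varepsilon$ ensures that $C'B\Delta_{k^*}(x)^s\le\lambda_nv_{k^*}(x)$.

Now $\Delta_l(x)$ decreases in $l$ and $v_l(x)$ is nondecreasing. Since the weights lie in the simplex, (9) and (20) give
$$|\tilde\mu_l(x)-\mu(x)|\le4\lambda_nv_l(x)\qquad\text{for all }l\in\mathcal K,\ l\ge k^*.$$
Thus $k^*$ satisfies (10), so $\hat k(x)\le k^*$. By (10) again,
$$|\tilde\mu_{\hat k(x)}(x)-\mu(x)|\le12\lambda_nv_{k^*}(x)\le CH^s .\qquad∎$$

**Proof of Theorem 4.** For the upper bound, use Theorem 1 with $q=0$ and $h=1/\log n$. The estimator is a weighted mean with weights proportional to $n^{-x_i}$. Its variance is $O((\log n)/n)$. As $\mu$ is bounded and vanishes on $[0,1/2]$, its bias is $O(n^{-1/2})$.

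For the lower bound, let $\mu_m^\circ$ be the Lebesgue projection of $\mu$ on the polynomials of degree at most $m$. By the Christoffel–Darboux formula, its kernel at zero is $(-1)^m(m+1)(\mathcal L_m+\mathcal L_{m+1})(2z-1)/(2z)$. Hence
$$\mu_m^\circ(0)=\frac{(-1)^m(m+1)}4(I_m+I_{m+1}),\qquad I_m=\int_0^1u^s\mathcal L_m(u)\,du.$$
These classical integrals satisfy
$$I_0=\frac1{s+1},\qquad I_1=\frac1{s+2},\qquad I_{m+2}=\frac{s-m}{s+m+3}I_m .$$
So $I_m>0$ for $m\le s+1$. For larger $m$, $I_m=0$ when $m-s$ is even, and $|I_m|$ is of exact order $m^{-s-3/2}$ when $m-s$ is odd. It follows that
$$|\mu^\circ_m(0)|\ge c(m+1)^{-s-1/2}\qquad\text{for all }m\ge0. \tag{21}$$

For absolutely continuous $f$, the design satisfies $|\int f\,d\nu-\int_0^1f|\le n^{-1}\int_0^1|f'|$. Let $N=\lfloor n^{1/(2s+3)}\rfloor$. By Markov's inequality, for large $n$ the norms $\|\cdot\|$ and $\|\cdot\|_2$ agree within a factor of two on polynomials of degree at most $N$. For $m\le N$, therefore, $K_m(0,0)$ is of exact order $(m+1)^2$, and $\|K_m(0,\cdot)\|_2\le C(m+1)$.

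Put $\rho=\mu-\mu_m^\circ$. Since $\mu(0)=0$, the bias of $\hat\mu_m(0)$ is $\mu_m^\circ(0)+\int K_m\rho\,d\nu$. Also $\int_0^1K_m\rho=0$, so for $m\le N$,
$$\Big|\int K_m\rho\,d\nu\Big|\le\frac{\|K_m'\|_2\|\rho\|_2+\|K_m\|_2\|\rho'\|_2}n\le\frac{C(m+1)^3}n .$$
This is negligible relative to (21), uniformly in $m\le N$, because $N^{s+7/2}/n\to0$. Every model with $m\le N$ thus has squared bias at least $cN^{-2s-1}$. Every model with $m>N$ has variance at least $\sigma^2K_N(0,0)/n\ge cN^2/n$. Both bounds are of order $n^{-(2s+1)/(2s+3)}$. ∎

## References

[1] Askey, R. (1975): *Orthogonal Polynomials and Special Functions*. SIAM.

[2] Backus, G. and F. Gilbert (1968): "The resolving power of gross Earth data," *Geophysical Journal of the Royal Astronomical Society*, 16, 169–205.

[3] Belloni, A., V. Chernozhukov, D. Chetverikov and K. Kato (2015): "Some new asymptotic theory for least squares series: Pointwise and uniform results," *Journal of Econometrics*, 186, 345–366.

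[4] Chen, X. and T. M. Christensen (2015): "Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions," *Journal of Econometrics*, 188, 447–465.

[5] Cui, B. and Y. Yang (2026): "Non-nested least-squares model averaging: Oracle improvement and adaptive candidate model construction," arXiv:2611.40981.

[6] DeVore, R. A. and G. G. Lorentz (1993): *Constructive Approximation*. Springer.

[7] Edelman, A. and E. Kostlan (1995): "How many zeros of a random polynomial are real?" *Bulletin of the American Mathematical Society*, 32, 1–37.

[8] Freud, G. (1952): "Über die starke (C,1)-Summierbarkeit von orthogonalen Polynomreihen," *Acta Mathematica Academiae Scientiarum Hungaricae*, 3, 83–88.

[9] Gelman, A. and G. Imbens (2019): "Why high-order polynomials should not be used in regression discontinuity designs," *Journal of Business and Economic Statistics*, 37, 447–456.

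[10] Hansen, B. E. (2007): "Least squares model averaging," *Econometrica*, 75, 1175–1189.

[11] Hjort, N. L. and G. Claeskens (2003): "Frequentist model average estimators," *Journal of the American Statistical Association*, 98, 879–899.

[12] Karlin, S. and J. L. McGregor (1957): "The differential equations of birth-and-death processes, and the Stieltjes moment problem," *Transactions of the American Mathematical Society*, 85, 489–546.

[13] Lepski, O. V., E. Mammen and V. G. Spokoiny (1997): "Optimal spatial adaptation to inhomogeneous smoothness," *Annals of Statistics*, 25, 929–947.

[14] Maran, D. and C. Szepesvári (2026): "Beyond least squares: Uniform approximation and the hidden cost of misspecification," arXiv:2612.22499.

[15] Nevai, P. (1986): "Géza Freud, orthogonal polynomials and Christoffel functions. A case study," *Journal of Approximation Theory*, 48, 3–167.

[16] Newey, W. K. (1997): "Convergence rates and asymptotic normality for series estimators," *Journal of Econometrics*, 79, 147–168.

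[17] Peng, J., Y. Li and Y. Yang (2023): "On optimality of Mallows model averaging," arXiv:2309.13239.

[18] Peng, J. and Y. Yang (2022): "On improvability of model selection by model averaging," *Journal of Econometrics*, 229, 246–262.

[19] Petrushev, P. and Y. Xu (2005): "Localized polynomial frames on the interval with Jacobi weights," *Journal of Fourier Analysis and Applications*, 11, 557–575.

[20] Stone, C. J. (1980): "Optimal rates of convergence for nonparametric estimators," *Annals of Statistics*, 8, 1348–1360.

[21] Stone, C. J. (1982): "Optimal global rates of convergence for nonparametric regression," *Annals of Statistics*, 10, 1040–1053.

[22] Szegő, G. (1975): *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

[23] Wan, A. T. K., X. Zhang and G. Zou (2010): "Least squares model averaging by Mallows criterion," *Journal of Econometrics*, 156, 277–283.
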